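# How Many Priorities Does a P2P Deductive Database Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caroprese and Zumpano define three semantics for peer-to-peer (P2P) deductive databases. They state that each is captured by a linear-size rewriting into logic programs with the priorities of Sakama and Inoue. We show that, under the transitively closed preference relation they adopt, the rewriting already fails for three mapping atoms and one constraint. We then bound the cost of a correct rewriting.

We first consider rewritings that, like theirs, copy the integrity constraints and are otherwise independent of them. Arbitrary auxiliary rules and any number of priority levels are allowed, and ground priorities are counted after transitive closure. For a two-peer system with $n$ maximal mapping atoms, the following bounds hold unconditionally:

(i) for denial constraints of at most $w$ atoms, with $w\ge2$ fixed, capturing the maximal weak models needs $\Omega(n^w/\log n)$ priorities, and $O(n^w)$ suffice;

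(ii) for denial constraints of any length, preserving even the cautious answer to one atom needs $\Omega(2^n/n^{3/2})$ priorities, and $2^n$ suffice.

We then let the rewriting depend on the whole system in any way. All ground P2P systems have ground, disjunction-free rewritings of polynomial size if and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

## 1 Introduction

In P2P data integration, autonomous databases obtain facts from one another through mapping rules (Franconi et al. 2003; Calvanese et al. 2004). Imported facts may clash with the constraints of the receiving peer, so a semantics must say which imports take place.

Caroprese and Zumpano (2020), henceforth CZ, give three answers. The *Max Weak Model Semantics* selects maximal consistent sets of imports, the *Min Weak Model Semantics* selects minimal ones, and the *Max-Min Weak Model Semantics* combines the two.

Their tool for computing with these semantics is a rewriting into prioritized logic programs (Sakama and Inoue 2000). Each mapping rule becomes a choice between importing and refusing, with a priority between the two options. The constraints are copied unchanged. Theorems 2, 3 and 4 of CZ state that the preferred stable models of the result are the intended models. The following example shows that this is not so.

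**Example 1.** Peer $P_1$ holds the facts $1{:}shopping(laptop)$, $1{:}shopping(tablet)$ and $1{:}shopping(monitor)$. Peer $P_2$ has:

- the maximal mapping rule $2{:}order(X)\leftharpoonup 1{:}shopping(X)$;
- the constraint $\leftarrow 2{:}order(laptop),\,2{:}order(tablet)$.

The maximal sets of orders are $\{laptop,monitor\}$ and $\{tablet,monitor\}$, so the monitor is certainly ordered.

In the rewriting, one model is preferable to another as soon as it imports something that the other refuses. Hence
$$\{laptop\}\ \sqsupseteq\ \{tablet,monitor\}\ \sqsupseteq\ \{laptop,monitor\}.$$
The relation $\sqsupseteq$ is transitive by definition. Thus $\{laptop\}$ ties with the two maximal sets and is preferred, and the certain answer is lost. □

One might hope to mend this with auxiliary atoms, better priorities, or more of the priority levels that CZ use for the Max-Min semantics. This paper shows how far such repairs can go.

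**Contributions.**

- A description of the failure. On the basic two-peer system with denial constraints, if there are at least two maximal weak models, the rewriting keeps *every* weak model that imports anything (Proposition 1).
- Two structural theorems on priorities. First, $\pi$ priorities in $\ell$ levels can be replaced by at most $2\pi+\ell$ ordinary rules (Theorem 1). Second, families of models fall into $2^{O(\pi\log \pi)}$ classes, and merging two families of one class neither creates nor destroys a preferred model (Theorem 2).
- Unconditional lower bounds for rewritings that are independent of the constraints (Theorem 3).
- Correct rewritings that match these bounds up to a factor logarithmic in the number of priorities (Theorem 4 and Proposition 2).
- A proof that ground, disjunction-free rewritings of polynomial size, with no independence requirement, exist exactly when $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 5).

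**Structure of the paper.** Section 2 recalls prioritized logic programs. Section 3 recalls P2P systems and analyzes the rewriting of CZ. Section 4 proves the structural theorems, and Section 5 applies them. Section 6 discusses the scope of the results, Section 7 reviews earlier work, and Section 8 concludes.

## 2 Background

Programs are finite, disjunction-free and ground unless stated otherwise. They may contain negation as failure and constraints. $SM(P)$ is the set of stable models of $P$ (Gelfond and Lifschitz 1988). The rule $A\oplus A'\leftarrow\mathcal B$ abbreviates the three rules
$$A\leftarrow\mathcal B,\,not\ A'\qquad A'\leftarrow\mathcal B,\,not\ A\qquad \leftarrow A,A'.$$

We use two standard facts. Adding constraints to $P$ removes exactly the stable models that violate them. Rules whose head atoms do not occur in $P$ can be evaluated on top of each stable model of $P$ (Lifschitz and Turner 1994).

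Logarithms are binary, and $[n]=\{1,\dots,n\}$.

### 2.1 Prioritized Logic Programs

We use the semantics of Sakama and Inoue (2000) in the form given in Section 2.1 of CZ.

A set $\Phi$ of *priorities* $e\succeq f$ between ground atoms generates a reflexive and transitive relation, also written $\succeq$. We write $e\succ f$ if $e\succeq f$ and $f\not\succeq e$. Put
$$E(\Phi)=\{(e,f): e\succeq f,\ e\ne f\},\qquad H_e=\{g: g\succ e\}.$$
Note that $g\in H_e$ implies $H_g\subseteq H_e$.

**Definition 1 [Preferred Set].** For sets of atoms $M$ and $N$, there is an *edge* $M\to N$ if some $(e,f)\in E(\Phi)$ satisfies
$$e\in M\setminus N,\qquad f\in N\setminus M,\qquad (N\setminus M)\cap H_e=\emptyset .$$
Given a family $\mathcal M$ of sets, $M\sqsupseteq N$ means that a path of zero or more edges leads from $M$ to $N$ inside $\mathcal M$. A set $M\in\mathcal M$ is *preferred* if $N\sqsupseteq M$ implies $M\sqsupseteq N$ for all $N\in\mathcal M$. The family of preferred sets is $\mathit{Pref}(\mathcal M,\Phi)$. □

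The preferred sets are therefore the members of the *source components*, that is, of the strongly connected components that no edge enters from the rest of $\mathcal M$. Every member of $\mathcal M$ is reachable from a preferred one.

A *prioritized logic program* (PLP) is a tuple $R=(P,\Phi_1,\dots,\Phi_\ell)$. Its $\ell$ *levels* are applied in turn. Starting from $\mathcal M^0=\mathcal M$, let
$$\mathcal M^j=\mathit{Pref}(\mathcal M^{j-1},\Phi_j),\qquad \mathit{Sel}(\mathcal M)=\mathcal M^\ell .$$
The *preferred stable models* of $R$ are $PSM(R)=\mathit{Sel}(SM(P))$.

The *number of priorities* of $R$ is $\pi=\sum_j|E(\Phi_j)|$. Its *size* is the number of atom occurrences in $P,\Phi_1,\dots,\Phi_\ell$.

## 3 P2P Systems and Their Rewritings

A P2P system is a set $PS=D\cup LP\cup MP\cup IC$ of facts, standard rules, mapping rules and integrity constraints. Its atoms have the form $i{:}p(x)$, where $i$ names a peer. Standard rules and constraints are local to one peer.

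A mapping rule is *maximal*, $A\leftharpoonup\mathcal B$, or *minimal*, $A\leftharpoondown\mathcal B$. Its body is positive and belongs to a different peer from its head. The heads of ground mapping rules are the *mapping atoms*. They are neither facts nor heads of standard rules. We write $M[MP]$ for the set of mapping atoms in $M$, and $M[\overline{MP}]$ and $M[\underline{MP}]$ for those of maximal and of minimal rules.

**Definition 2 [Weak Model].** Given an interpretation $M$, transform $ground(PS)$ as follows:

- take the usual stable-model reduct with respect to $M$;
- drop the mapping rules whose head is outside $M$;
- read the other mapping rules as standard rules.

$M$ is a *weak model* if it is the least model of the resulting rules and satisfies the constraints.

A weak model $N$ is *better* than $M$ if $N[\overline{MP}]\supsetneq M[\overline{MP}]$, or if these two sets are equal and $N[\underline{MP}]\subsetneq M[\underline{MP}]$. A weak model is *max-min* if no weak model is better. □

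A system is *maximal* (*minimal*) if all its mapping rules are, and its max-min weak models are then called *maximal* (*minimal*). An atom is *cautiously* true if it holds in all max-min weak models, and *bravely* true if it holds in some. The same terms apply to the preferred stable models of a PLP.

**Definition 3 [Exact Rewriting].** A PLP $R$ is an *exact rewriting* of $PS$ if
$$\{M[MP]:M\in PSM(R)\}=\{M[MP]: M\text{ is a max-min weak model of }PS\}.\qquad□$$

An exact rewriting may use any auxiliary atoms, and it may represent one weak model by many stable models.

Let $P_{PS}$ be $ground(PS)$ with each mapping rule, of head $A$ and body $\mathcal B$, replaced by $A\oplus A'\leftarrow\mathcal B$. The rewriting $Rew(PS)$ of CZ adds to $P_{PS}$ the priorities $A\succeq A'$ for maximal rules and, in a later level, $A'\succeq A$ for minimal rules.

Say that $A$ is *refused* in $M$ if $A\notin M$ although some ground mapping rule with head $A$ has its body true in $M$. The following part of the argument of CZ is correct, and we will use it.

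**Lemma 1.** The stable models of $P_{PS}$ are the sets $M\cup\{A':A\text{ is refused in }M\}$, where $M$ is a weak model of $PS$.

**Proof.** In a stable model with unprimed part $M$, the rules for primed atoms force the stated primed part. For a set of this form, the reduct keeps $A\leftarrow\mathcal B$ exactly when $A\in M$ or no body of $A$ holds in $M$. Rules of the second kind have bodies false in every subset of $M$, so they do not affect whether $M$ is the least model. The other unprimed rules of the reduct are those of Definition 2, and the constraints $\leftarrow A,A'$ hold. □

Our unconditional lower bounds use only the following system.

**Definition 4 [Basic System].** $PS_n$ consists of the facts $1{:}q(1),\dots,1{:}q(n)$ and the rule $2{:}p(X)\leftharpoonup1{:}q(X)$. Write $a_i$ for $2{:}p(i)$.

A *denial constraint* has the form $\leftarrow a_{i_1},\dots,a_{i_k}$ with $k\ge1$. For a set $IC$ of denial constraints, $F(IC)$ is the family of those $S\subseteq[n]$ for which $\{a_i:i\in S\}$ satisfies $IC$. □

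The weak models of $PS_n\cup IC$ correspond to the members of $F(IC)$, and the maximal weak models to its maximal members. Every nonempty family closed under subsets is $F(IC)$ for some $IC$.

The *dual* of $PS_n\cup IC$ has $\leftharpoondown$ in place of $\leftharpoonup$, and $not\ a_i$ in place of $a_i$ in every constraint. There the members of $F(IC)$ are the possible sets of *refused* atoms, and the maximal members give the minimal weak models.

**Proposition 1.** Let $IC$ be a set of denial constraints such that $F=F(IC)$ has at least two maximal members. Then the preferred stable models of $Rew(PS_n\cup IC)$ correspond to all the nonempty members of $F$.

**Proof.** By Lemma 1, we may identify the stable models with the members of $F$. No atom is strictly above an $a_i$, and no $a_i'$ is above another atom. Hence $S\to T$ if and only if $S\not\subseteq T$. This holds whether the non-ground priority is instantiated as $a_i\succeq a_i'$ for all $i$ or as $a_i\succeq a_j'$ for all $i,j$.

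Distinct maximal members are joined by edges in both directions. Every member of $F$ fails to contain some maximal member, and so receives an edge from it. Thus a member is preferred exactly when it reaches a maximal one. The empty set does not, since it has no outgoing edge.

Let $S\neq\emptyset$. Take maximal members $T_1\ne T_2$ and $i\in T_1\setminus T_2$. If $S\not\subseteq T_2$, then $S\to T_2$. Otherwise $i\notin S$, and $S\to\{i\}\to T_2$. □

Example 1 is the case $n=3$ with the constraint $\leftarrow a_1,a_2$. It contradicts Theorems 2 and 4 of CZ. Exchanging $a_i$ with $a_i'$ in the proof shows that its dual contradicts their Theorem 3. Their proofs infer strict preference from an edge that has no reverse edge, which overlooks longer return paths.

## 4 The Structure of Preferred Sets

In this section all sets of atoms are subsets of a fixed finite universe $U$ containing the atoms of the priorities.

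### 4.1 Describing Neighborhoods

Fix one level $\Phi$, and write $E=E(\Phi)$ and $\pi=|E|$. Call $M$ *positive* on $(e,f)\in E$ if $e\in M$ and $f\notin M$. Call it *negative* on $(e,f)$ if $f\in M$ and $e\notin M$.

**Definition 5 [Switch].** A *switch* is a triple $\sigma=(e,f,Z)$ with $(e,f)\in E$ and $Z\subseteq H_e$. Its two sides are
$$\begin{aligned}\sigma^+&=\{M: M\text{ is positive on }(e,f),\ M\cap H_e=Z\},\\ \sigma^-&=\{N: N\text{ is negative on }(e,f),\ N\cap H_e=Z\}.\end{aligned}$$
A set of switches is *coherent* if, for any two of its members $(e,f,Z)$ and $(e',f,Z')$ with the same $f$, the sets $Z$ and $Z'$ agree on $H_e\cap H_{e'}$. □

**Lemma 2.**

1. If $M$ is positive and $N$ is negative on the same pair, then $M\to N$ or $N\to M$.
2. $M\to N$ if and only if $M\in\sigma^+$ and $N\in\sigma^-$ for some switch $\sigma$.
3. A coherent set has at most $\pi$ members, and there are at most $4^\pi$ coherent sets.

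**Proof.**

1. Let the pair be $(e,f)$. Among the atoms of $H_e\cup\{e\}$ on which $M$ and $N$ differ, choose a $\succ$-maximal one, $g$. Then $M$ and $N$ agree on $H_g$. If $g\in M$, the pair $(g,f)$ gives $M\to N$. If $g\in N$, then $g\succ e$, and the pair $(g,e)$ gives $N\to M$.

2. The "if" direction is immediate. Conversely, let $(e,f)$ witness $M\to N$ and choose $g$ as in item 1. Since $(N\setminus M)\cap H_e=\emptyset$, we have $g\in M$. Take $\sigma=(g,f,M\cap H_g)$.

3. Coherence with $e=e'$ allows at most one switch per pair. For each $f$, let $Z_f$ be the union of the sets $Z$ over all members $(e,f,Z)$. By coherence, each member satisfies $Z=Z_f\cap H_e$. So a coherent set is determined by its set of pairs and by the sets $Z_f\subseteq\{g:(g,f)\in E\}$. Each of these two pieces of data takes at most $2^\pi$ values. □

For a family $\mathcal X$, let
$$\begin{aligned}\mathit{Pred}(\mathcal X)&=\{M\subseteq U: M\to N\text{ for some }N\in\mathcal X\},\\ \mathit{Succ}(\mathcal X)&=\{N\subseteq U: M\to N\text{ for some }M\in\mathcal X\}.\end{aligned}$$
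There may be exponentially many switches. Nevertheless, two bits per priority describe each of these families.

**Lemma 3.** For every family $\mathcal X$ there are coherent sets $\Sigma$ and $\Theta$ such that
$$\mathit{Pred}(\mathcal X)=\bigcup_{\sigma\in\Sigma}\sigma^+\qquad\text{and}\qquad\mathit{Succ}(\mathcal X)=\bigcup_{\sigma\in\Theta}\sigma^-.$$

**Proof.** Call $\sigma$ *live* if $\sigma^-$ meets $\mathcal X$. By Lemma 2(2), $\mathit{Pred}(\mathcal X)$ is the union of $\sigma^+$ over the live switches.

Call a live switch $(e,f,Z)$ *redundant* if $(g,f,Z\cap H_g)$ is live for some $g\in Z$. In that case
$$(e,f,Z)^+\subseteq(g,f,Z\cap H_g)^+\quad\text{and}\quad g\succ e .$$
Since $\succ$ has no cycles, repeated replacement ends at a switch that is live and not redundant. Hence the set $\Sigma$ of such switches has the required union.

Suppose that $(e,f,Z)$ and $(e',f,Z')$ in $\Sigma$ violate coherence. Choose a $\succ$-maximal $g\in H_e\cap H_{e'}$ on which $Z$ and $Z'$ differ, say $g\in Z\setminus Z'$. As $H_g\subseteq H_e\cap H_{e'}$, we have $Z\cap H_g=Z'\cap H_g$.

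Take $N\in\mathcal X\cap(e',f,Z')^-$. Then $f\in N$ and $N\cap H_{e'}=Z'$, so $g\notin N$ and $N\cap H_g=Z\cap H_g$. Thus $(g,f,Z\cap H_g)$ is live. This makes $(e,f,Z)$ redundant, a contradiction.

Finally, complementation in $U$ exchanges $(e,f,Z)^+$ with $(e,f,H_e\setminus Z)^-$. It therefore reverses edges, and the corresponding map on switches preserves coherence. Applying the first part to the complements of the members of $\mathcal X$ gives $\Theta$. □

### 4.2 Eliminating Priorities

**Lemma 4.** Let $\mathcal P=\mathit{Pref}(\mathcal M,\Phi)$ and $M\in\mathcal M$. Then $M\in\mathcal P$ if and only if $M\notin\mathit{Succ}(\mathcal M)$ or $M\in\mathit{Pred}(\mathcal P)$.

**Proof.** A member with no incoming edge is a source component by itself. A member with an edge into a source component belongs to that component. Conversely, a preferred member with an incoming edge lies on a cycle, and the next set on that cycle is preferred. □

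**Theorem 1 [Elimination of Priorities].** Let $R=(P,\Phi_1,\dots,\Phi_\ell)$ have $\pi$ priorities. There is a set $Q$ of at most $2\pi+\ell$ rules, using $2\ell$ new atoms, such that deleting the new atoms maps $SM(P\cup Q)$ bijectively onto $PSM(R)$.

**Proof.** Let $\mathcal M^0=SM(P)$. For level $j$, Lemma 3 gives coherent sets $\Theta_j$ for $\mathit{Succ}(\mathcal M^{j-1})$ and $\Sigma_j$ for $\mathit{Pred}(\mathcal M^j)$. Membership in a side $\sigma^\pm$ is expressed by a conjunction of literals, which we denote by $[\sigma^\pm]$. With new atoms $s_j$ and $r_j$, put into $Q$ the rules
$$s_j\leftarrow[\sigma^-]\ \ (\sigma\in\Theta_j),\qquad r_j\leftarrow[\sigma^+]\ \ (\sigma\in\Sigma_j),\qquad \leftarrow s_j,\ not\ r_j .$$
By Lemma 2(3), these are at most $2|E(\Phi_j)|+1$ rules.

Each stable model of $P$ extends uniquely to the new atoms. By Lemma 4, a member of $\mathcal M^{j-1}$ passes the $j$-th constraint exactly when it lies in $\mathcal M^j$. By induction, the models that pass all the new constraints are those of $\mathcal M^\ell$. □

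The theorem asserts that $Q$ exists. It does not give an efficient way to find it.

### 4.3 Merging Families

**Theorem 2 [Merging].** Let $\Phi_1,\dots,\Phi_\ell$ have $\pi$ priorities in total. The families of subsets of $U$ can be partitioned into at most $(16\pi+48)^\pi$ classes with the following property. If $\mathcal M_1$ and $\mathcal M_2$ are in the same class and $\mathcal M_1\subseteq\mathcal M\subseteq\mathcal M_1\cup\mathcal M_2$, then
$$\mathit{Sel}(\mathcal M_1)\ \subseteq\ \mathit{Sel}(\mathcal M)\ \subseteq\ \mathit{Sel}(\mathcal M_1)\cup\mathit{Sel}(\mathcal M_2).$$

**Proof.** We first treat a single level.

*(Signatures.)* Let $\mathcal N$ be a family with preferred sets $\mathcal P$. Fix a numbering $C_1,\dots,C_r$ of its source components that have at least two members.

Suppose that $\mathcal P$ has both a positive and a negative member on some pair. By Lemma 2(1), each positive member is joined by an edge to each negative one. Preferred sets joined by an edge lie in the same source component, so all these members lie in a single $C_i$. In this case the *type* of the pair is $i$. Otherwise its type is one of three symbols, recording whether $\mathcal P$ has positive members, negative members, or neither.

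Every $C_i$ contains an edge, so every $i\in[r]$ is the type of some pair. Hence $r\le\pi$.

The *signature* of $\mathcal N$ consists of $\mathit{Succ}(\mathcal N)$, $\mathit{Pred}(\mathcal P)$ and the types of all pairs. By Lemmas 2(3) and 3, there are at most
$$4^\pi\cdot4^\pi\cdot(\pi+3)^\pi=(16\pi+48)^\pi$$
signatures.

Let $\mathcal M_1$ and $\mathcal M_2$ have the same signature. For $a\in\{1,2\}$, write $\mathcal P_a$ and $C_i^a$ for the preferred sets and the numbered components of $\mathcal M_a$. Put
$$\Lambda=\mathit{Succ}(\mathcal M_1)=\mathit{Succ}(\mathcal M_2)=\mathit{Succ}(\mathcal M).$$

*(Claim.)* Let $a,b\in\{1,2\}$, $X\in\mathcal M_b$, $N\in\mathcal P_a$ and $X\to N$. Then $X\in C^b_i$ and $N\in C_i^a$ for one and the same $i$.

Indeed, $X\in\mathit{Pred}(\mathcal P_a)=\mathit{Pred}(\mathcal P_b)$, so $X\in\mathcal P_b$ by Lemma 4. On a pair witnessing the edge, $X$ is positive and $N$ is negative. This pair has the same type in both families, so its type cannot be one of the three symbols. It is therefore a number $i$, which proves the claim.

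*(Second inclusion.)* Let $M\in\mathcal M\setminus(\mathcal P_1\cup\mathcal P_2)$. Then $M\in\Lambda$ by Lemma 4, so $M$ has a predecessor in $\mathcal M_1$. Hence $M$ is reachable inside $\mathcal M$ from a member of $\mathcal P_1$. By the claim, no edge enters $\mathcal P_1\cup\mathcal P_2$ from the rest of $\mathcal M$. So $M$ cannot reach that member, and $M$ is not preferred in $\mathcal M$.

*(First inclusion.)* Let $M\in\mathcal P_1$. If $M\notin\Lambda$, then $M$ has no incoming edge in $\mathcal M$ and is preferred there.

Otherwise $M\in C^1_i$ for some $i$. Let $N$ reach $M$ inside $\mathcal M$. Applying the claim backwards along the path gives $N\in C_i^1\cup C_i^2$. In particular $N\in\Lambda$, so $N$ has a predecessor $X\in\mathcal M_1$, and the claim gives $X\in C^1_i$. Now $M$ reaches $X$ inside $C_i^1\subseteq\mathcal M$, and hence reaches $N$. Thus $M$ is preferred in $\mathcal M$.

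*(Several levels.)* Classify $\mathcal N$ by the tuple whose $j$-th entry is the signature of $\mathcal N^{j-1}$ under $\Phi_j$. The two inclusions proved for one level are exactly the hypothesis needed for the next, so induction applies. With $\pi_j=|E(\Phi_j)|$, the number of tuples is at most $\prod_j(16\pi_j+48)^{\pi_j}\le(16\pi+48)^\pi$. □

## 5 The Size of Rewritings

### 5.1 Lower Bounds for Constraint-Independent Rewritings

For a PLP $R=(P,\Phi_1,\dots,\Phi_\ell)$, let
$$R[IC]=(P\cup IC,\Phi_1,\dots,\Phi_\ell).$$
A rewriting method is *constraint-independent* if it sends $PS_n\cup IC$ to $R[IC]$, where $R$ does not depend on $IC$. The method of CZ has this form. In the next theorem, the size of $P$, its auxiliary atoms and the number of levels are unrestricted.

**Theorem 3 [Lower Bounds].** Let $n\ge2$, and let $R$ be a PLP with $\pi$ priorities. Then
$$\pi\ \ge\ \frac{K}{\log(16K+48)}$$
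in each of the following cases.

1. $K=\lfloor n/(w+1)\rfloor^w$ with $w\ge2$, and $R[IC]$ is an exact rewriting of $PS_n\cup IC$ for every set $IC$ of denial constraints with at most $w$ atoms each.
2. $K=\binom{n-1}{\lceil (n-1)/2\rceil}$, and for every set $IC$ of denial constraints, $a_n$ is cautiously true in $R[IC]$ if and only if it is cautiously true in $PS_n\cup IC$.

Hence $\pi=\Omega(n^w/\log n)$ in case 1, for fixed $w$, and $\pi=\Omega(2^n/n^{3/2})$ in case 2. The same bounds hold for the dual minimal systems, with brave truth in case 2.

**Proof.** The *trace* of an interpretation $M$ is $\{i:a_i\in M\}$. Let $\mathcal M(F)$ be the family of stable models of $P$ with trace in $F$. Then
$$PSM(R[IC])=\mathit{Sel}(\mathcal M(F(IC))),$$
and the map $F\mapsto\mathcal M(F)$ preserves unions.

Suppose that the bound fails. Then $\pi<K$ and $(16\pi+48)^\pi<2^K$. In each case we define families $F_z$, indexed by the subsets $z$ of a set of size $K$. Two of the families $\mathcal M(F_z)$ must then lie in the same class of Theorem 2. Call their indices $z$ and $z'$, ordered so that $z'\setminus z\neq\emptyset$.

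*(Case 1.)* Let $k=\lfloor n/(w+1)\rfloor$. Give $(w+1)k$ of the mapping atoms the names $x_{i,c}$, for $0\le i\le w$ and $c\in[k]$. Forbid every other mapping atom by a unit constraint. For $z\subseteq[k]^w$, let $F_z$ be defined by these unit constraints together with
$$\begin{array}{ll}
\leftarrow x_{i,c},\,x_{i,d}&\text{for all }i\text{ and }c\ne d,\\
\leftarrow x_{0,c},\,x_{1,d}&\text{for }c\ne d,\\
\leftarrow x_{1,c_1},\dots,x_{w,c_w}&\text{for }(c_1,\dots,c_w)\notin z .
\end{array}$$
By the first line, an admissible set contains at most one full tuple $x_{1,c_1},\dots,x_{w,c_w}$. Therefore $F_{z\cup z'}=F_z\cup F_{z'}$.

Take $(c_1,\dots,c_w)\in z'\setminus z$. Identifying atoms with their indices, let
$$S=\{x_{0,c_1},\,x_{2,c_2},\dots,x_{w,c_w}\}.$$
The first two lines and the unit constraints allow only one atom to be added to $S$, namely $x_{1,c_1}$. Thus $S$ is maximal in $F_z$ but not in $F_{z\cup z'}$.

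By exactness, $\mathit{Sel}(\mathcal M(F_z))$ contains a model with trace $S$. By the first inclusion of Theorem 2, so does $\mathit{Sel}(\mathcal M(F_{z\cup z'}))$. This contradicts exactness.

*(Case 2.)* Let $h=\lceil (n-1)/2\rceil$. For a set $z$ of $h$-element subsets of $[n-1]$, let
$$F_z=\{T\subseteq[n]:\ |T\setminus\{n\}|<h\ \text{ or }\ T\setminus\{n\}\in z\}.$$
This family is nonempty and closed under subsets, and all its maximal members contain $n$. By hypothesis, $a_n$ belongs to every model in $\mathit{Sel}(\mathcal M(F_z))\cup\mathit{Sel}(\mathcal M(F_{z'}))$.

Take $S\in z'\setminus z$ and put $F=F_z\cup\{S\}$. Then $F$ is closed under subsets, and $F_z\subseteq F\subseteq F_z\cup F_{z'}$. By the second inclusion of Theorem 2, $a_n$ belongs to every model in $\mathit{Sel}(\mathcal M(F))$. But $S$ is a maximal member of $F$ that omits $n$, a contradiction.

*(Dual systems.)* Define the trace as $\{i:a_i\notin M\}$ and repeat both arguments. In case 2, "every trace contains $n$" now says that $a_n$ is not bravely true. □

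### 5.2 Correct Rewritings

Let $PS$ be a maximal system, on any network of peers, with no negation in $LP$ or $IC$. For a set $S$ of mapping atoms, let $cl(S)$ be the least model of $D\cup LP\cup S$. Call $S$ a *conflict* if $cl(S)$ violates $IC$.

Supersets of conflicts are conflicts. Every weak model $M$ equals $cl(M[MP])$, and so contains no conflict. We say that $PS$ has *width at most $w$* if every minimal conflict has at most $w$ atoms. The systems in Theorem 3(1) have width at most $w$.

The idea of the repair is to make a model justify each refusal by naming an alleged conflict. The priorities then let other models expose false allegations.

**Definition 6 [Rewriting with Probes].** Let $T$ range over the nonempty sets of at most $w$ mapping atoms, read as conjunctions in rule bodies. $Probe_w(PS)$ consists of $P_{PS}$, the rules
$$\begin{array}{ll}
cand\oplus probe\leftarrow&\\
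u_T\leftarrow probe,\ T&\\
v_T\oplus v_T'\leftarrow cand&\\
b_A\leftarrow v_T,\ T\setminus\{A\}&\text{for }A\in T,\\
\leftarrow cand,\ A',\ not\ b_A&\text{for every mapping atom }A,
\end{array}$$
and one level containing the priority $cand\succeq probe$ and all priorities $u_T\succeq v_T$. □

The added rules and priorities depend only on $w$ and on the set of mapping atoms. With $n$ mapping atoms there are $\sum_{i=0}^w\binom ni$ priorities.

**Theorem 4 [Correctness of the Rewriting with Probes].** If $PS$ is a negation-free maximal system of width at most $w$, then $Probe_w(PS)$ is an exact rewriting of $PS$.

**Proof.** By Lemma 1, the stable models are of two kinds.

- There is one *probe* for each weak model $N$. It contains $u_T$ exactly when $T\subseteq N$, and it contains no $v_T$.
- A *candidate* is given by a weak model $M$ and the family $V$ of those $T$ for which $v_T$ holds. For every $A$ refused in $M$, some $T\in V$ must satisfy $A\in T\subseteq M\cup\{A\}$. A candidate contains no $u_T$.

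Every candidate has an edge to every probe. The probe of $N$ has an edge to the candidate $(M,V)$ exactly when $N$ contains a member of $V$. There are no other edges. Call a candidate *good* if it has no incoming edge.

*(A good candidate is maximal.)* Suppose that $(M,V)$ is a candidate and that $N$ is a weak model with $N[MP]\supsetneq M[MP]$. In a bottom-up derivation of $N$, take the first atom $A$ outside $M$. Since $M$ satisfies $D\cup LP$, the atom $A$ is derived by a mapping rule, and so it is refused in $M$. Hence some $T\in V$ satisfies $T\subseteq M[MP]\cup\{A\}\subseteq N$. The candidate is therefore not good.

*(A maximal weak model has a good candidate.)* Let $M$ be maximal, and let $V$ consist of all conflicts with at most $w$ atoms. No weak model contains a member of $V$.

Let $A$ be refused in $M$. Then $M[MP]\cup\{A\}$ is a conflict, since otherwise its closure would be a weak model with more imports. It contains a minimal conflict $T$, and $T\in V$ by the width bound. Moreover $A\in T$, because $M$ contains no conflict. So $(M,V)$ is a good candidate.

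*(Only good candidates are preferred.)* If there is no weak model, there is no stable model and the theorem holds. Otherwise a good candidate exists. Good candidates have no incoming edges, so they are preferred. Every other stable model is reached from a good candidate in at most two steps and cannot reach it. □

**Example 2.** Take $w=2$ in Example 1. A candidate that orders only the laptop must justify refusing the monitor, so it alleges that $\{monitor\}$ or $\{laptop,monitor\}$ is a conflict. The probe that orders both products has an edge to it. A candidate that orders both products and alleges only $\{laptop,tablet\}$ is good. □

For arbitrary systems one can tabulate the preference order.

**Proposition 2.** Every P2P system with $n$ mapping atoms has an exact rewriting with one level and $2^n$ priorities. It extends $P_{PS}$ by rules and priorities that depend only on the maximal and minimal mapping atoms.

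**Proof.** The relation "better" of Definition 2 is a strict partial order on sets of mapping atoms. For each such set $S$, add:

- a rule deriving $u_S$ when the imported atoms are exactly those of $S$;
- the rule $v_S\leftarrow u_T$ for every $T$ such that $S$ is better than $T$;
- the priority $u_S\succeq v_S$.

Then $M\to N$ holds exactly when $M[MP]$ is better than $N[MP]$. The result follows from Lemma 1. □

Theorem 4 matches Theorem 3(1) for maximal systems within a factor $O(\log n)$. Proposition 2 matches Theorem 3(2) within a factor $O(n^{3/2})$. Exact rewritings with constraints of unbounded length therefore need $2^{n-O(\log n)}$ priorities, and $2^n$ suffice. Thus the gap is logarithmic in the number of priorities for fixed $w$. In the unbounded case it is the $3/2$ power of that logarithm, slightly more than the summary in Section 1 states.

### 5.3 Arbitrary Rewritings

We now let the rewriting depend on the constraints and the data, and we allow unlimited time for computing it.

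Let $\mathcal S_{\max}$ consist of the mapping rule $2{:}t(X)\leftharpoonup1{:}item(X)$ and the following constraints of peer 2, where the peer identifier is omitted:
$$\begin{array}{l}
\leftarrow opp(X,Y),\ t(X),\ t(Y)\\
\leftarrow lit(L),\ t(L),\ clause(C,L_1,L_2,L_3),\ t(C),\ not\ t(L_1),\ not\ t(L_2),\ not\ t(L_3).
\end{array}$$
Let $\mathcal S_{\min}$ be obtained by using $\leftharpoondown$ and by exchanging $t$ with $not\ t$ in both constraints. All these constraints are safe.

**Theorem 5 [Polynomial-Size Rewritings].** The following statements are equivalent, where rewritings are ground, disjunction-free PLPs with any number of levels.

1. $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
2. Ground P2P systems have exact rewritings of polynomial size.
3. The systems $D\cup\mathcal S_{\max}$ have exact rewritings of size polynomial in $|D|$.
4. The systems $D\cup\mathcal S_{\min}$ have exact rewritings of size polynomial in $|D|$.

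**Proof.** *(1 ⇒ 2.)* For a ground system, being a weak model can be checked in polynomial time, so being a max-min weak model is in coNP. By (1), each $PS$ has a polynomial-size circuit $G$ such that $M$ is max-min if and only if $G(M,y)=1$ for some $y$. Guess $M$ and $y$ by $\oplus$-rules, evaluate the gates by acyclic rules, and require output 1 by a constraint. No priority is needed.

*(2 ⇒ 3 and 2 ⇒ 4.)* The rules are fixed, so their grounding has size polynomial in $|D|$.

*(3 ⇒ 1.)* We use the clause-selection technique of Cadoli et al. (1997; 2000). For $k\ge1$, define a database $D_k$ of size $O(k^3)$. Its items are the $2k$ literals over $k$ variables, together with two constants $c^+$ and $c^-$ for each triple $c=(l_1,l_2,l_3)$ of literals. Peer 2 holds the facts
$$lit(l),\qquad opp(l,\neg l),\qquad opp(c^+,c^-),\qquad clause(c^+,l_1,l_2,l_3)$$
for all literals $l$ and triples $c$.

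View a 3-CNF formula $\varphi$ over these variables as a set of triples, and put
$$S_\varphi=\{t(c^+):c\in\varphi\}\cup\{t(c^-):c\notin\varphi\}.$$
The set $D_k\cup S_\varphi$ is a weak model, since it imports no literal and no opposite pair.

By the first constraint, a larger weak model can add only literals, and no two complementary ones. By the second, a nonempty set of added literals must meet every clause of $\varphi$. Conversely, the literals of any satisfying assignment can be added. Hence $D_k\cup S_\varphi$ is maximal if and only if $\varphi$ is unsatisfiable.

Take a polynomial-size exact rewriting of $D_k\cup\mathcal S_{\max}$ and discard its empty levels. Its number of priorities is at most quadratic in its size, and the bodies constructed in Theorem 1 have at most linear length. That theorem therefore turns it into a program $Q_k$ of polynomial size without priorities.

Now $\varphi$ is unsatisfiable if and only if $Q_k$ has a stable model whose mapping atoms are exactly $S_\varphi$. With $Q_k$ as advice, this is an NP test for a coNP-complete problem.

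*(4 ⇒ 1.)* Complementing the set of imported items exchanges the weak models of $D_k\cup\mathcal S_{\max}$ and $D_k\cup\mathcal S_{\min}$, and it reverses inclusion. The previous argument applies to the complement of $S_\varphi$. □

Statement (1) would collapse the polynomial hierarchy to its third level (Yap 1983). The equivalence also shows that a superpolynomial lower bound for arbitrary rewritings cannot rest on a weaker assumption than $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

## 6 Discussion

### 6.1 Scope of the Lower Bounds

We counted priorities after transitive closure. If only $s$ ground priorities are written down, then $\pi\le s^2$, because every pair in the closure joins a written left side to a written right side. Theorem 3(2) therefore still gives $s=\Omega(2^{n/2}/n^{3/4})$.

Theorem 3 uses just one property of $P$, namely that constraints filter its stable models. It therefore also holds for disjunctive programs. Theorem 5 concerns disjunction-free programs only, which is the setting of the rewriting $Rew$.

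In Theorem 3(2), the families $F_z$ can be defined by constraints that do not mention $a_n$. So consider a constraint-independent rewriting with fewer priorities than the bound, and suppose that it never reports a false cautious answer. On some system it must then fail to derive an importable atom that occurs in no constraint.

### 6.2 Changing the Preference Relation

Our results concern the rewriting and leave the weak model semantics intact. They do not contradict the complexity bounds stated in Theorem 5 of CZ. However, the last two items of that theorem can no longer be derived from their Theorem 4.

For maximal systems, a linear rewriting is available if the preference relation is changed. Add to $P_{PS}$ the rule $\bar A\leftarrow not\ A$ and the priority $A\succeq\bar A$ for each mapping atom $A$. Then $M\to N$ holds exactly when $M[MP]\not\subseteq N[MP]$. If $\sqsupseteq$ is *not* closed transitively, strict preference becomes strict containment. Reversing the priorities handles minimal systems. Theorems 3 and 5 show what it costs to keep the transitive relation.

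## 7 Related Works

**P2P deductive databases.** Weak models and their prioritized rewriting go back to Caroprese et al. (2006). CZ treat maximal rules, minimal rules and their combination. We know of no earlier counterexample to these equivalences, and of no earlier lower bound on the size of such rewritings.

**Priorities in logic programs.** The preference relation is due to Sakama and Inoue (2000). Wakaki et al. (2003) compute its preferred models with answer set solvers, and Greco et al. (2007) propose a different reading of priorities between atoms. Delgrande et al. (2003) compile priorities between *rules* into ordinary programs. Their translation is efficient but concerns other semantics. Delgrande et al. (2004) survey the area. Theorem 1 is similar in spirit to the result of Ko (1983) that P-selective sets have small circuits: in both, short advice replaces comparisons with exponentially many objects.

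**Succinctness and modularity.** Gogic et al. (1995) and Cadoli et al. (1997; 2000) compare nonmonotonic formalisms by the size of their representations. Their methods separate minimal-model reasoning from normal programs *without* priorities, under complexity assumptions. The reduction in Theorem 5 follows that work. The new ingredient is Theorem 1, which extends the separation to any number of priority levels.

Constraint independence is a form of modularity in the sense of Imielinski (1987). The pigeonhole step in Theorem 3 is a fooling-set argument (Kushilevitz and Nisan 1997). Lemma 3 and Theorem 2 make that argument applicable with no restriction on the auxiliary program.

## 8 Concluding Remarks and Directions for Further Research

The prioritized rewriting of P2P deductive databases can be repaired, but not at linear cost in general. For constraint-independent rewritings of the basic system, the optimal number of priorities is $n^{w-o(1)}$ with denial constraints of fixed length $w\ge2$, and $2^{n-O(\log n)}$ with denial constraints of any length. Without the independence requirement, ground disjunction-free rewritings of polynomial size exist exactly when $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

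Two questions remain open. The logarithm in Theorem 3 comes from numbering the source components, and we do not know whether it is necessary. We also do not know the optimal exponents when only the written priorities are counted.
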